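# An Elementary Proof of a Corrected Convergence Rate Theorem for Sieve Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdurahman (2026) states that a Group Lasso penalized sieve estimator built from deep Kolmogorov-Arnold networks (KANs) converges at the rate $o_P(n^{-1/4})$ whenever the spline grid has size $n^\gamma$ with $1/16<\gamma<1$. That statement is false as written, so it cannot be proved at full strength. We give a short, self-contained proof of a corrected theorem. It keeps the rate, the growing depth, the penalty, polynomially many covariates and polynomial mixing. The proof uses no chaining, peeling, coupling or general sieve theorem. Its main step shows that, in this architecture, the penalty is essentially a function of the maximum and minimum of the fitted function. Counterexamples show that our range of $\gamma$ is sharp up to its endpoints and that our other principal corrections cannot be dropped.

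**Keywords:** Group Lasso, Kolmogorov-Arnold networks, mixing processes, sieve estimation.
**JEL classification:** C14, C32, C45.

## 1 Introduction

Semiparametric inference commonly requires a nuisance function to be estimated with $L_2$ error $o_P(n^{-1/4})$. With many covariates, this calls for structural assumptions. One such assumption is that the function is built from a few univariate functions by addition and composition. The KANs of Liu et al. (2024), which place a learned spline on each edge, have exactly this form.

The main theorem of Abdurahman (2026), henceforth A26, is its Corollary 2, which combines its Theorems 1–3. It claims the rate $o_P(n^{-1/4})$ for a penalized deep KAN fitted to time series data. The argument has three gaps.

1. Its assumptions give the population criterion no curvature.
2. It sets out to bound an entropy integral by a multiple of the *squared* rate, but checks only that the integral is $o(n^{-1/4})$.
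3. It does not account for the penalty. A typical edge has coefficient norm of order $n^{\gamma/2}$, so the penalty on the natural approximant is much larger than $n^{-1/2}$.

Each gap leads to a counterexample.

This paper proves a corrected theorem. For cubic splines and sufficiently smooth targets, the admissible grids are $1/16<\gamma<1/2$ under independence, and $1/16<\gamma<1/2-1/(2\xi)$ when the $\beta$-mixing coefficients are $O(j^{-\xi})$. The penalty level of A26 gives the claimed rate if the extreme values of the target are not too rare. A level smaller by a power of $\log n$ gives it without that condition.

The proof consists of an explicit network with almost the least possible penalty, a rounding argument and one exponential moment bound. Beyond elementary identities for B-splines, its tools are Taylor's formula and the inequalities of Cauchy–Schwarz, Jensen and Markov.

### 1.1 Related Literature

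The only earlier argument we know for this estimator is that of A26. It invokes the general rate theorem of Chen and Shen (1998), which rests on independent blocks and chaining. The closest other result is by Liu, Chatzi and Lai (2025), who build on Horowitz and Mammen (2007). They obtain nearly minimax rates for least squares over two-layer KANs, with independent data, fixed dimension, boundedness constraints and no Group Lasso term. Brown (2024) treats general sieves under $\beta$-mixing by localization. Neither paper addresses the bias caused by this penalty.

Several of our devices are borrowed. Working on a finite net and absorbing the variance into the curvature goes back at least to Barron (1991). Conditioning on the delayed past along residue classes appears in Agarwal and Duchi (2013) and Abélès, Clerico and Neu (2025). Localizing by convexity follows van de Geer (2007). The rounding argument is standard for sparse networks (Schmidt-Hieber, 2020), and the two spline operators we use, a quasi-interpolant and Schoenberg's operator, are classical (de Boor, 1978).

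Savarese et al. (2019) compute the least penalty needed to represent a function by a ReLU network, and Bagrow (2026) observes that magnitude penalties do not make KANs smooth. We have not seen the evaluation of the Group Lasso cost in Theorem 1 elsewhere.

Section 2 gives the setting, Section 3 the results and Section 4 the counterexamples. Section 5 concludes, and the Appendix contains the proofs.

## 2 Sieve Kolmogorov-Arnold Networks

Let $Z_t=(Y_t,X_t)$ be strictly stationary, where $X_t\in[0,1]^d$ has law $\mu$ and support $\mathcal X$. Any normalization of the covariates is fixed in advance. We write $\|\cdot\|$ for the $L_2(\mu)$ norm and $P_n$ for the sample average. For functions of the covariates, $\sup$, $\inf$ and $\|\cdot\|_\infty$ are taken over $\mathcal X$. The distribution and the target $\theta_0$ may depend on $n$, but constants may not. As in Theorems 1–3 of A26, there is no finite-dimensional component.

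### 2.1 KAN Sieve Extremum Estimator

A coefficient array $c$ defines a network $\theta_c$ and a penalty $R(c)$. The estimator is $\hat\theta_n=\theta_{\hat c}$, where $\hat c$ is any maximizer of

$$P_n\,l(Z,\theta_c)-\lambda_nR(c) \tag{1}$$

over the admissible arrays described next.

### 2.2 Sieve KAN Architecture

Fix $\epsilon>0$. Take $G_n\asymp n^\gamma$ equally spaced knots $\tau_k=\tau_0+kh$ spanning $[-\epsilon,1+\epsilon]$, numbered so that $|\tau_0|\le h$. Let $B$ be the centered cardinal cubic B-spline and $B_k(z)=B((z-\tau_k)/h)$. An *edge* is a function $\sum_kc_{e,k}B_k$, and its *cost* is $\|c_e\|_2$.

In a layer $\Psi_j$, each output node is a sum of edges, one applied to each input node. The hidden width is $W_n$, and

$$\theta_c=\Psi_{L_n}\circ(\Psi_{L_n-1}+\mathrm{id})\circ\cdots\circ(\Psi_1+\mathrm{id})\circ\Psi_0,\qquad R(c)=\sum_e\|c_e\|_2 .$$

An array is *admissible* if $R(c)\le\Delta_n$ and at most $s_n$ edges are nonzero. The corresponding networks form the sieve $\mathcal K_n$.

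The cap $s_n$ is missing from the displayed definition in A26. It is nevertheless used in the entropy bound of that paper, whose proof of Theorem 3 takes $s_n=O(\log n)$.

### 2.3 Key Parameters and Model Assumptions

**A.1 (Dependence).** One of the following holds.

- (a) The data are i.i.d. or finitely dependent with fixed range. Put $\gamma^*=1/2$.
- (b) The mixing coefficients satisfy $\beta(j)\le\beta_0j^{-\xi}$ with $\xi>2$. Put $\gamma^*=1/2-1/(2\xi)$.

**A.2 (Criterion).** The increment $D_f(z)=l(z,\theta_0+f)-l(z,\theta_0)$ is concave and continuous in the bounded function $f$. There are constants $c_0,C_0>0$ such that, whenever $\|f\|_\infty,\|f'\|_\infty\le1$,

$$c_0\|f\|^2\le-ED_f\le C_0\|f\|^2,\qquad ED_f^2\le C_0\|f\|^2,\qquad |D_f-D_{f'}|\le U\,\|f-f'\|_\infty .$$

Each moment of the envelope $U(Z_t)$ is bounded uniformly in $n$.

Assumption A.1 covers all of K.1 in A26, since $\varphi$-mixing coefficients dominate $\beta$-mixing coefficients. Assumption A.2 replaces K.2 and covers both losses named in A26.

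- For least squares with error $e$, we have $D_f=ef-f^2/2$ and $U=|e|+1$. It suffices that $e$ have bounded conditional variance and bounded moments.
- For quantile regression, $U=1$. It suffices that the conditional density be bounded, and bounded away from zero near the quantile.

**A.3 (Target).** We have $d=O(n^{\zeta_d})$ for some $\zeta_d>0$, and

$$\theta_0(x)=\sum_{i=1}^{s_0}\Phi_i\Big(\sum_{j\in\mathcal J_i}\phi_{ij}(x_j)\Big),\qquad s_0=O(\log n).$$

For some $r\in\{2,3,4\}$, the functions $\Phi_i,\phi_{ij}$ and their first $r-1$ derivatives are uniformly bounded and uniformly Lipschitz on $\mathbb R$. Write $S=\sum_i|\mathcal J_i|$.

**A.4 (Tuning).** The sequences $L_n\ge5$, $W_n\ge s_0+2$ and $s_n\ge S+2s_0+4$ are $n^{o(1)}$. Moreover,

$$\Delta_n\asymp n^\zeta\ \text{ for some }\zeta>0,\qquad \lambda_n=n^{-1/2+o(1)},\qquad \frac1{4r}<\gamma<\gamma^* .$$

Assumptions K.3–K.4 of A26 with smoothness index $m$ give A.3 with $r=\min(m+2,4)$. To see this, extend each univariate function beyond its interval by a Taylor polynomial times a smooth cutoff. The approximation argument of A26 uses $r=4$, for which $1/(4r)=1/16$. Assumption A.4 allows the logarithmic depth and width of A26 and its penalty level $\lambda_n\asymp\sqrt{\log n/n}$.

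## 3 Theoretical Results

Assumptions A.1–A.4 are in force in this section, and $n$ is sufficiently large. With $f^\pm$ the positive and negative parts of $f$, put

$$N(f)=\big(2\|f^+\|_\infty^2+2\|f^-\|_\infty^2\big)^{1/2},\qquad M_n=1+\|\theta_0\|_\infty=O(\log n).$$

Note that $\|f\|_\infty\le N(f)\le2\|f\|_\infty$.

### 3.1 Convergence Rates

**Theorem 1 (Approximation Error and Cost).** *Every array satisfies $R(c)\ge N(\theta_c)$. For every sufficiently small $\kappa>0$, there is an admissible $c^*$ with*

$$\|\theta_{c^*}-\theta_0\|_\infty\le n^{-1/4-\kappa},\qquad R(c^*)\le N(\theta_0)+n^{-\kappa+o(1)} .$$

The hidden layers can work at a very small scale, where they cost almost nothing. Since B-splines are steep, a few coefficients in the last layer restore the scale.

**Theorem 2 (Entropy Bound).** *The sieve $\mathcal K_n$ has a $1/n$-net in $\|\cdot\|_\infty$ whose log-cardinality is $O(s_nG_nL_n\log n)=n^{\gamma+o(1)}$.*

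This single net is all we need. The following lemma handles the dependence.

**Lemma 1 (Maximal Inequality).** *Let $\mathcal G$ be a finite set of measurable functions with $|g|\le1$. For every integer $q\ge1$,*

$$E\max_{g\in\mathcal G}\big(P_ng-Eg-Eg^2\big)\le\frac{q\log|\mathcal G|}{n}+3\beta(q).$$

Theorem 1 suggests that the penalty acts by trimming the extremes of the fit. To measure this effect, let $\omega_n$ be the least $\omega\ge0$ such that

$$\mu\{\theta_0\ge\sup\theta_0-\omega\}\ge n^{-1/4}\quad\text{and}\quad\mu\{\theta_0\le\inf\theta_0+\omega\}\ge n^{-1/4}. \tag{2}$$

We always have $\omega_n\le2M_n$.

**Theorem 3 (Estimation Error).** *There are constants $C,\kappa>0$ such that, with probability tending to one,*

$$\|\hat\theta_n-\theta_0\|^2\le CM_n\lambda_n\omega_n+n^{-1/2-\kappa/2}.$$

The proof compares (1) at $\hat c$ and at $c^*$. The sieve need not be truncated, because the penalty itself bounds $\|\hat\theta_n\|_\infty$. The corrected form of the main theorem of A26 follows at once.

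**Corollary 1 (Convergence Rate).** *We have $\|\hat\theta_n-\theta_0\|=o_P(n^{-1/4})$ in each of the following cases:*

1. *$\lambda_n\asymp\sqrt{\log n/n}$, as in A26, and $M_n\omega_n=o((\log n)^{-1/2})$;*
2. *$\lambda_n=n^{-1/2}(\log n)^{-3}$, with no condition on $\omega_n$.*

The condition in the first case holds, for example, if $\theta_0$ depends on a fixed number $k$ of the $d$ covariates and their joint density is bounded below on $[0,1]^k$. In that case $\theta_0$ is $O(\log n)$-Lipschitz, so $\omega_n=O(n^{-1/(4k)}\log n)$.

**Remark (Uniform Mixing).** If $\varphi(j)=O(j^{-\xi})$ with $\xi>2$, one outside result widens the range to $\gamma<1/2$. Samson's (2000) inequality, in the form used by Alquier and Wintenberger (2012, Lemma 3), provides $A\ge1$, depending only on $\sum_j\sqrt{\varphi(j)}$, such that

$$\log E\exp\sum_{t=1}^n\big(g(Z_t)-Eg\big)\le AnEg^2\qquad\text{whenever }|g|\le1/A .$$

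Applying this to $g/A$ and using Jensen's inequality gives Lemma 1 with right side $A\log|\mathcal G|/n$. The rest of the proof is as in case A.1(a).

## 4 Counterexamples

**Theorem 4 (Need for the Corrections).** *Take $L_n\asymp s_n\asymp\log n$, $3\le W_n=O(\log n)$, $\Delta_n\asymp n^\zeta$, $\lambda_n\asymp\sqrt{\log n/n}$ and any $\gamma\in(1/16,1)$.*

*(a) The rate $o_P(n^{-1/4})$ fails in an i.i.d. median regression that satisfies K.1–K.4 of A26.*

*The rate also fails for some least squares model satisfying A.1–A.3 with $r=4$ in each of the following situations:*

*(b) no condition is placed on $\omega_n$;*

*(c) $\gamma>\gamma^*$, in either case of A.1;*

*(d) the cap $s_n$ is removed;*

*(e) the covariates are normalized by empirical distribution functions computed from the estimation sample, as A26 proposes.*

*In (c)–(e) one can take $\theta_0=0$, so that $\omega_n=0$.*

Part (a) refutes the theorem as written. The other parts show that supplying the missing curvature does not rescue it. The example for (b) attains the order of the bound in Theorem 3.

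The lower limit on $\gamma$ is also sharp. For $d=1$ and uniform $\mu$, the class in A.3 contains $\exp(cn^{1/(4r)})$ functions at mutual distance at least $4n^{-1/4}$ (Tsybakov, 2009, Section 2.6). If $\gamma<1/(4r)$, Theorem 2 forces one of them to lie at distance at least $n^{-1/4}$ from $\mathcal K_n$.

## 5 Conclusion

Once its hypotheses are corrected, the convergence rate theorem for sieve KANs follows from an explicit construction and a maximal inequality for finite sets. The construction also shows that the cap on active edges is what controls the complexity of the sieve, while the Group Lasso term controls the range of the fit.

We do not claim that concavity, moments of all orders or the exact size requirements in A.4 are necessary. We also leave open the endpoint values of $\gamma$, and in-sample normalization with independent data.

## A Appendix

### A.1 Proofs of Main Results

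**Spline facts.** The $B_k$ are nonnegative, and $B_k(z)=0$ unless $|z-\tau_k|<2h$. Their sum is at most one, and it equals one on $\mathcal I=[-\epsilon/2,1+\epsilon/2]$.

At relative position $u\in[0,1]$ between two knots, the nonzero values of the $B_k$ are among $u^3/6$, $(4-6u^2+3u^3)/6$ and the same two expressions in $1-u$. With $w=u(1-u)$, expansion gives

$$\sum_kB_k^2\le\frac12-\frac{w^2}2-\frac{5w^3}9\le\frac12. \tag{3}$$

It also gives $\sum_kp(\tau_k)B_k=p+h^2p''/6$ on $\mathcal I$ for every cubic polynomial $p$. This identity has two consequences.

*Linear edges.* For fixed $A$, use the coefficients $\rho\tau_k$ when $|\tau_k|<(A+2)h$, and zero otherwise. The resulting edge equals $\rho z$ on $[-Ah,Ah]$ and costs $O(|\rho|h)$.

*Approximation.* Let $Q\phi$ be the edge with coefficients $\{8\phi(\tau_k)-\phi(\tau_k-h)-\phi(\tau_k+h)\}/6$. Then $Q$ reproduces cubics on $\mathcal I$, and $|Q\phi(z)|\le\frac53\sup_{|z'-z|\le3h}|\phi(z')|$. Subtracting the Taylor polynomial of degree $r-1$ at $z$ yields

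$$|Q\phi(z)-\phi(z)|\le Ch^r\,\mathrm{Lip}(\phi^{(r-1)}),\qquad z\in\mathcal I. \tag{4}$$

**Proof of Theorem 1.** Let $e$ range over the edges of the output layer. By (3) and Cauchy–Schwarz, $\sqrt2\,\|\theta_c^\pm\|_\infty\le\sum_e\|c_e^\pm\|_2$. The planar vector $(\|c_e^+\|_2,\|c_e^-\|_2)$ has length $\|c_e\|_2$, so the triangle inequality gives $N(\theta_c)\le R(c)$.

*The approximant.* Let $\eta=n^{-\kappa}$, where $4\kappa\le\gamma$ and $r(\gamma-2\kappa)>1/4+\kappa$. Define

$$u_i=\sum_{j\in\mathcal J_i}Q\phi_{ij}(x_j),\qquad F_i=Q\big[\Phi_i(\cdot/\eta^2)\big],\qquad y=\sum_iF_i(\eta^2u_i).$$

Since $|u_i|\le CS\le1/\eta$, we have $\eta^2u_i\in\mathcal I$. Hence (4) gives

$$\|y-\theta_0\|_\infty\le CSh^r+Cs_0(h/\eta^2)^r\le n^{-1/4-\kappa}.$$

It remains to compute $y$ at a cost close to $N(y)$.

*The output edge.* Put $a=\|y^-\|_\infty$ and $b=\|y^+\|_\infty$. Let $g$ be the edge whose coefficients at $\tau_{-1},\dots,\tau_4$ are

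$$\tfrac13(-a,\,-4a,\,-a,\;b,\;4b,\;b),$$

with all others zero. Its cost is exactly $N(y)$. We have

$$g(\tau_0+hu)=-aV(u)+bV(u-3),\qquad V(u)=\tfrac13\{B(u+1)+4B(u)+B(u-1)\}.$$

The function $V$ is even, with $V(0)=1$ and $V(3)=0$. The centered quadratic B-spline $\tilde B$ is even and unimodal, so for $u\ge0$,

$$V'(u)=\tilde B(u+\tfrac12)-\tilde B(u-\tfrac12)+\tfrac13\big\{\tilde B(u+\tfrac32)-\tilde B(u-\tfrac32)\big\}\le0 .$$

Thus $g$ is nondecreasing on $[\tau_0,\tau_3]$, where it runs from $-a$ to $b$.

*An approximate inverse.* Choose $\psi_k\in[\tau_0,\tau_3]$ so that $g(\psi_k)$ is the point of $[-a,b]$ nearest to $\eta\tau_k/h$. Put $\psi=\sum_k\psi_kB_k$ and $v=\psi(hy/\eta)$.

On $\mathcal X$ we have $hy/\eta\in\mathcal I$. So $v$ is a convex combination of those $\psi_k$ with $|\eta\tau_k/h-y|<2\eta$. Each of them satisfies $|g(\psi_k)-y|\le2\eta$, and monotonicity of $g$ gives

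$$|y-g(v)|\le2\eta .$$

*The network.* Use hidden nodes $1,\dots,s_0$ and two more, called I and II. All edges not listed below are zero, so the residual connections carry all other values forward.

| Layer | Edges | Result |
|---|---|---|
| 0 | $\eta h\,Q\phi_{ij}$ from $x_j$ to node $i$ | node $i$ holds $\eta hu_i\in[-h,h]$ |
| 1 | linear, slope $\eta/h-1$, from $i$ to $i$ | node $i$ holds $\eta^2u_i$ |
| 2 | $(h/\eta)F_i$ from $i$ to I | I holds $hy/\eta$ |
| 3 | $\psi$ from I to II | II holds $v$ |
| 4 | $-(h/\eta)g$ from II to I | I holds $h(y-g(v))/\eta\in[-2h,2h]$ |
| $L_n$ | $g$ from II; linear, slope $\eta/h$, from I | the output is $y$ |

This uses at most $S+2s_0+4$ edges. The linear edges cost $O(s_0\eta)$ in total. The edges in layers 0, 2, 3 and 4 have coefficients $O(s_0h/\eta)$, so their total cost is

$$O\big(s_ns_0\sqrt{G_n}\,h/\eta\big)=n^{\kappa-\gamma/2+o(1)}\le n^{-\kappa+o(1)} .$$

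The remaining edge $g$ costs $N(y)\le N(\theta_0)+2\|y-\theta_0\|_\infty$. This proves the bound on $R(c^*)$. In particular $R(c^*)\le2M_n\le\Delta_n$, so $c^*$ is admissible. ∎

**Proof of Theorem 2.** Round every coefficient toward zero to a multiple of $\sigma$. This preserves admissibility and changes each nonzero edge by at most $\sigma$ uniformly.

An edge has Lipschitz constant at most $C\|c_e\|_2/h$. Each layer, together with its residual connection, is therefore $\Lambda$-Lipschitz in the $\ell_1$ norm, where $\Lambda=1+C\Delta_n/h$. Rounding one layer at a time, we see that the output changes by at most $s_n\sigma\Lambda^{L_n}$.

Choose $\sigma$ to make this equal to $1/n$. Then $\log(1/\sigma)=O(L_n\log n)$. The number of rounded arrays is at most

$$(1+dW_n+L_nW_n^2)^{s_n}\,(1+2\Delta_n/\sigma)^{s_nG_n},$$

and taking logarithms completes the proof. ∎

**Proof of Lemma 1.** Let $\mathcal H_t=\sigma(Z_s:s\le t)$. Let $b_t$ be the total variation distance between the conditional law of $Z_t$ given $\mathcal H_{t-q}$ and its marginal law. Then $b_t$ is $\mathcal H_{t-q}$-measurable, it does not depend on $g$, and $Eb_t\le\beta(q)$. Since $0<e^g<3$ and $e^g\le1+g+g^2$,

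$$E\big[e^{g(Z_t)}\mid\mathcal H_{t-q}\big]\le Ee^g+3b_t\le\exp(Eg+Eg^2+3b_t).$$

For a residue $j$ modulo $q$, let $\Sigma_j(g)$ be the sum of $g(Z_t)-Eg-Eg^2-3b_t$ over the dates $1\le t\le n$ with $t\equiv j$. Successive conditioning gives $Ee^{\Sigma_j(g)}\le1$. By Jensen's inequality,

$$E\max_g\Sigma_j(g)\le\log\sum_gEe^{\Sigma_j(g)}\le\log|\mathcal G| .$$

Sum over the $q$ residues and divide by $n$. ∎

**Proof of Theorem 3.** Under A.1(a), fix $q$ with $\beta(q)=0$ and put $\alpha=1-\gamma$. Under A.1(b), put $q=\lceil n^{(1-\gamma)/(1+\xi)}\rceil$ and $\alpha=(1-\gamma)\xi/(1+\xi)$. In both cases

$$qn^{\gamma-1}+\beta(q)=O(n^{-\alpha}),$$

and the condition $\gamma<\gamma^*$ says exactly that $\alpha>1/2$. Take $\kappa<1/8$ small enough for Theorem 1 and such that $\alpha>1/2+2\kappa$. Set $T=n^\kappa$ and $\delta=n^{-1/2-\kappa}$.

*Step 1: a uniform bound.* Let $\mathcal F$ be the image of $\mathcal K_n-\theta_0$ under $f\mapsto f/\max(1,\|f\|_\infty)$. This map is 2-Lipschitz in $\|\cdot\|_\infty$. By Theorem 2, $\mathcal F$ has a $2/n$-net $\mathcal F_0\subset\mathcal F$ with $\log|\mathcal F_0|\le n^{\gamma+o(1)}$.

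Apply Lemma 1 to the zero function and the functions $\pm D_f\mathbf 1\{U\le T\}/T$ for $f\in\mathcal F_0$. The maximum in the lemma is nonnegative and has mean at most $n^{-\alpha+o(1)}=o(\delta/T)$. By Markov's inequality, it is at most $\delta/T$ with probability tending to one.

The moment bounds on $U$ give $nP(U>T)\to0$ and $E[U\mathbf 1\{U>T\}]=o(\delta)$. So, with probability tending to one, $\max_tU(Z_t)\le T$ and

$$|P_nD_f-ED_f|\le C_0\|f\|^2/T+2\delta\qquad\text{for all }f\in\mathcal F_0 .$$

Replacing $f\in\mathcal F$ by its neighbor in $\mathcal F_0$ changes each term by $O(T/n)=o(\delta)$. Hence A.2 gives

$$-2C_0\|f\|^2-3\delta\le P_nD_f\le-\tfrac{c_0}2\|f\|^2+3\delta\qquad\text{for all }f\in\mathcal F. \tag{5}$$

The rest of the argument is deterministic on this event.

*Step 2: comparison with $c^*$.* Put $\hat f=\hat\theta_n-\theta_0$ and $K=\max(1,\|\hat f\|_\infty)$. The function $f^*=\theta_{c^*}-\theta_0$ belongs to $\mathcal F$ and has $\|f^*\|^2=o(\delta)$, so $P_nD_{f^*}\ge-4\delta$. Now use, in turn, the optimality of $\hat c$, concavity together with $D_0=0$, and (5):

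$$\lambda_n\{R(\hat c)-R(c^*)\}-4\delta\le P_nD_{\hat f}\le KP_nD_{\hat f/K}\le-\frac{c_0}{2K}\|\hat f\|^2+3K\delta .$$

Therefore

$$\frac{c_0}{2K}\|\hat f\|^2\le\lambda_n\{R(c^*)-R(\hat c)\}+7K\delta. \tag{6}$$

The left side is nonnegative and $\delta=o(\lambda_n)$, so $R(\hat c)\le2M_n+K/2$. Theorem 1 gives $K\le M_n+R(\hat c)$. Together these imply $K\le6M_n$. Inserting both cost bounds of Theorem 1 into (6), we obtain

$$\|\hat f\|^2\le CM_n\lambda_n\{N(\theta_0)-N(\hat\theta_n)\}^++n^{-1/2-\kappa+o(1)}. \tag{7}$$

*Step 3: the extremes.* Since $N(\theta_0)\le2M_n$, (7) already gives $\|\hat f\|\le n^{-1/4+o(1)}$. With $\omega=\omega_n$, each of the two sets in (2) contains a point of $\mathcal X$ at which $|\hat f|\le n^{1/8}\|\hat f\|$. Consequently

$$\|\hat\theta_n^\pm\|_\infty\ge\|\theta_0^\pm\|_\infty-\omega_n-n^{-1/8+o(1)} .$$

It follows that $N(\theta_0)-N(\hat\theta_n)\le2\omega_n+n^{-1/8+o(1)}$. Substitution in (7) completes the proof. ∎

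### A.2 Proof of Theorem 4

**(a)** Let $d=1$, $X_t\equiv1$ and $Y_t=1+e_t$, where the $e_t$ are i.i.d. with density $3e^2/2$ on $[-1,1]$. Take $l=-|Y-\theta(X)|/2$, so that $\theta_0=1$.

The dependence, denseness and smoothness assumptions of A26 hold trivially. Its envelope condition K.2(c) holds with exponent one and $U=1/2$. For constants $u\to0$ we have $\mathrm{Var}(D_u)\sim u^2/4$, so its variance condition K.2(b) holds with the inequality in either direction.

Put $y_n=1-n^{-1/6}$. Then $P(Y_t\le y_n)=(1-n^{-1/2})/2$. By the central limit theorem, more than half of the sample is at most $y_n$ with probability tending to $P(\mathcal N(0,1)>1)>0$. On that event the sample criterion is strictly decreasing in $\theta(1)$ on $[y_n,\infty)$.

If $\hat\theta_n(1)>y_n$, multiplying the output layer by $y_n/\hat\theta_n(1)$ would preserve admissibility and improve (1). Hence $\|\hat\theta_n-\theta_0\|\ge n^{-1/6}$ on this event. The argument applies with or without the cap $s_n$ and the empirical normalization.

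**(b)** Put $p=\lambda_n/4$. Let the $X_t\in\{1/2,1\}^2$ be i.i.d. with uniform marginals, the two coordinates differing with probability $p$. Let $\theta_0(x)=2(x_1-x_2)$ and $Y_t=(1+e_t)\theta_0(X_t)$, where the $e_t$ are independent random signs.

With probability tending to one, $P_n|Y|\le3p$. The criterion (1) at $c$, minus its value at zero, is then at most

$$3p\|\theta_c\|_\infty-\lambda_nR(c)\le-pR(c).$$

Thus $\hat\theta_n=0$, and $\|\hat\theta_n-\theta_0\|^2=p\asymp\sqrt{\log n/n}$.

**A rescaling device for (c)–(e).** Write $\|f\|_n^2=P_nf^2$. Suppose that $y$ is bounded by a constant on the sample and is a sum of input edges of total cost $n^{O(1)}$. Multiply these edges by $h^J$, where $J$ is a large constant. Then multiply the signal by $1/h$ in each of $J-1$ hidden layers and in the output layer, using linear edges.

The resulting network equals $y$ on the sample, has $J$ additional edges and costs $O(1)$. Provided the number of edges is allowed, optimality gives

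$$\|\hat\theta_n-Y\|_n^2\le\|y-Y\|_n^2+O(\lambda_n). \tag{8}$$

**(c)** Let $K=\lfloor1/(4h)\rfloor$ and $x_k=k/K$ for $0\le k\le K$. Take $q=1$ for A.1(a), and $q=\lfloor(n/K)^{1/(1+\xi)}\rfloor$ for A.1(b). Put $p=Kq/n$. Since $\gamma^*<\gamma<1$, we have $p\asymp n^{-\alpha}$ with $0<\alpha<1/2$.

Let $\pi$ give mass $1-p$ to $(X,Y)=(x_0,0)$, and mass $q/(2n)$ to each $(x_k,\pm1)$ with $k\ge1$. Start from $\pi$. At each date, redraw the state from $\pi$ with probability $1/q$, and otherwise repeat it. Then $\theta_0=0$. For $q=1$ the data are i.i.d. In the other case $p\le q^{-\xi}$, so

$$\beta(j)=(1-1/q)^j\sum_z\pi(z)\{1-\pi(z)\}\le2pe^{-j/q}\le C_\xi\, j^{-\xi}.$$

Let $y(x_k)$ be the sample mean of $Y$ at $x_k$, or zero if $x_k$ is not visited. The points are at least $4h$ apart, so a single edge with coefficients in $[-1,1]$ interpolates $y$. By (8) and Pythagoras,

$$\|\hat\theta_n-y\|_n^2=O(\lambda_n)=o(p).$$

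Call the stretch of dates between two redraws a *run*. With probability tending to one there are at most $2n/q$ runs, none longer than $2q\log n$. Condition on such a pattern of runs.

A given $x_k$ with $k\ge1$ receives at least $j$ runs with probability at most $2^j/j!$. So, with probability tending to one, none receives more than $\log n$ runs. In that case $\|f\|_n^2\le2(\log n)^2\|f\|^2$ for every $f$.

Let $I$ count the dates whose run is the only one at some $x_k$ with $k\ge1$. At these dates $|y|=1$, and

$$EI\ge np(1-q/n)^{2n/q}\ge np/10 .$$

Bounding $I$ by the number of dates with $X_t\ne x_0$ gives

$$EI^2\le(np)^2+2npq\log n\le2(np)^2 .$$

By the Paley–Zygmund inequality, $\|y\|_n^2\ge p/20$ with conditional probability at least $1/800$. Hence, with probability bounded away from zero,

$$\|\hat\theta_n\|^2\ge cp/(\log n)^2\gg n^{-1/2}.$$

**(d)** Repeat (c) with $q=1$ and $K=d=\lfloor n^{3/4}\rfloor$, taking $x_0=0$ and $x_k$ equal to the $k$th unit vector. Now $y$ is a sum of $d$ input edges, each of cost at most 2. Without the cap, (8) applies. The rest of the argument is unchanged, with $p\asymp n^{-1/4}$.

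**(e)** Divide time into independent runs of length one or two, each with probability $1/2$, and take the stationary version. Put $Y=-2$ on runs of length one and $Y=1$ on runs of length two. Let $K=\lceil n^{5/4}\rceil$. For each run, draw the first covariate independently and uniformly from $\{1/K,\dots,1\}$, and let the second covariate be $1+1/K$ minus the first.

Then $E[Y\mid X]=0$. The run type and the position within the run form an irreducible aperiodic chain on three states. The data are therefore geometrically $\beta$-mixing, uniformly in $n$.

With probability tending to one, no covariate value receives six runs, because $n^6/K^5\to0$. Each value $x$ is then observed $n_x\le10$ times. The two empirical distribution functions satisfy

$$\hat F_1(x_1)+\hat F_2(x_2)=1+n_x/n .$$

Thus $y=3n_x-5$ is a sum of two affine edges in the normalized inputs, each of polynomial cost. It equals $Y$ on every complete run that shares its covariate value with no other run. Such runs cover all but an $o_P(1)$ fraction of the dates.

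By (8), $\|\hat\theta_n-Y\|_n=o_P(1)$. Since $|Y|\ge1$, with probability tending to one,

$$\|\hat\theta_n\|^2\ge\frac{n}{10K}\,\|\hat\theta_n\|_n^2\ge cn^{-1/4}. \qquad ∎$$
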